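# Announced Breaks That Never Come Cost $\log^* M$ Conformal Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a time series may change on an announced date, conformal prediction can restart there and discard its earlier errors. The restart is optimal to first order in the worst case, but it pays the same price whether or not the break comes. We ask how much of that price a method can avoid if its total coverage error may exceed the restart's by at most a constant, whatever the breaks. In one period of $M$ forecasts the avoidable share is $\Theta((\log M)^{-2/3})$. It falls to order $1/\log M$ if the end of the period is not announced. Over $K$ false alarms, with the earlier law known, the least total error equals that of $\min\{K,\log^*M\}+O(1)$ restarts. With that law estimated, our method adds only a term of the order of the error of never restarting. At 90% nominal coverage the constant can be zero, so split conformal prediction restarted at each date is inadmissible for total coverage error.

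## 1 Introduction

A forecaster who knows the date of a rule change must decide what to do with the errors observed before it. Li (2026) discards them and sets each interval from the $n$ errors since the date. Li measures an interval by its reliability gap, the expected distance of its coverage from the nominal level. For independent errors the restart's gap is of order $n^{-1/2}$, and no method improves that order in the worst case.

Many announced dates change little. Li's Proposition 3 bounds what the restart loses at such a date by a factor that grows with the history it discards. On a calendar of 38 central bank decisions, the restart falls behind all five of Li's baselines. A forecaster would like to keep the old errors when they remain useful, without giving up anything when they do not.

Drift detection does this up to logarithmic factors in the worst case (Liang et al., 2026a). We allow no factor. A method's gaps, summed up to any announced date, may exceed the restart's by one additive constant, under every sequence of laws. We determine how much such a method can save when no break comes.

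1. **One announced date.** The largest saving over $M$ forecasts is a share of order $(\log M)^{-2/3}$ of the restart's total gap. That total has order $\sqrt M$, so a constant in the worst case buys a saving of nearly $\sqrt M$.
2. **The value of the next date.** A method that does not know when the period ends can secure a share of order $1/\log M$ and no more.
3. **A calendar of dates.** With a long history, any number of false alarms costs at most $\log^*M+O(1)$ restarts. No method avoids the first $\log^*M-O(1)$ of them, even if it is told the earlier law.
4. **No loss in the worst case.** At 90% nominal coverage, the method that attains this bound can be made no worse than the usual split conformal restart under any laws.

## 2 Problem setup

A score is the absolute error of a frozen forecaster. Before each outcome a method chooses a threshold $\hat q_t$, the interval's half width, from past scores and its own randomness. Fix the miscoverage level $\alpha\in(0,1)$ and write $\theta=1-\alpha$ and $\sigma^2=\alpha\theta$.

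The announced dates cut the stream into cells of $M$ forecasts. Scores are independent, with a continuous law $F_k$ in cell $k$. The method starts with $T$ earlier scores from a continuous law $F_0$, and $T=\infty$ means that it is told $F_0$.

**Definition 1 (Total gap).** The reliability gap of a forecast in cell $k$ is $\Delta_t=\mathbb E|F_k(\hat q_t)-\theta|$. The total gap $L_K$ is the sum of $\Delta_t$ over the first $K$ cells. We write $L_K^0$ for its value when no break comes, that is, when every $F_k$ equals $F_0$.

**The benchmark.** After $n$ scores in the current cell, the restart uses their order statistic of rank $j_n$. Rank $0$ means threshold zero and rank $n+1$ an infinite threshold. We allow any ranks with $|j_n-n\theta|\le2$, including the split conformal rank $\lceil(n+1)\theta\rceil$. With $U_{(j)}$ the order statistics of $n$ uniform variables, the restart's gap and its total over a cell are
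$$r_n=\mathbb E|U_{(j_n)}-\theta|,\qquad R_M=\sum_{n=0}^{M-1}r_n=(1+o(1))\,\sigma\sqrt{8M/\pi}$$
under every law. Appendix A.3 shows that no method has a smaller worst case to first order. Li's restarted quantile interpolates between two adjacent ranks of this kind, so its total lies within $O(\log M)$ of $R_M$.

Informally, slack is the most that a user can lose by replacing the restart with another method.

**Definition 2 (Slack and saving).** A method has slack $\epsilon$ if $L_K\le KR_M+\epsilon$ for every $K$ and all continuous $F_0,\dots,F_K$. Its saving is $S=R_M-L_1^0$.

**Conventions.** We fix $\epsilon_{\min}\in(0,1]$ and take $\epsilon_{\min}\le\epsilon\le\sqrt M$. Positive constants $c$ and $C$ depend only on $\alpha$ and $\epsilon_{\min}$, and $M$ exceeds such a constant. We write
$$\lambda=\log(e\sqrt M/\epsilon).$$
The iterated logarithm $\log^*t$ is the number of logarithms needed to bring $t$ to at most one.

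### 2.1 The two methods

Both methods use an anchor $q$, the empirical $\theta$-quantile of all scores before the current cell. When $T=\infty$ the anchor is a $\theta$-quantile of $F_0$. Let $N_n$ count the cell's first $n$ scores at or below $q$, and put $Y_n=(N_n-n\theta)/(\sigma\sqrt n)$. Define
$$w(y)=(1+y^2)^{-2},\qquad \psi(y)=y\,w(y),\qquad \tau_\ell(y)=\kappa\,\mathrm{sgn}(y)\min\{|y|,(2\ell-|y|)_+\}.$$
Appendix A fixes the constants $\kappa,c_0,C_1,c_2,C_4,z_0,\delta$. The first method moves the restart's rank a little toward the anchor's.

**Algorithm 1. The shrunk quantile, for one cell at slack $\epsilon$.**

1. Set $n_0=\lceil\epsilon^2/4\rceil$, $\lambda_0=\log(eM/n_0)$, $\ell=c_0\lambda_0^{-1/3}$ and $a(t)=\kappa/\log(et/n_0)$.
2. With probability $1-\epsilon/(C_1\sqrt{n_0})$, run the restart for the whole cell.
3. Otherwise use rank $j_n$ while $n<n_0$. From $n_0$ on, use rank $j_n+\sigma\sqrt n\,h_n(Y_n)$, where $h_n=a(n)\psi+\mathbf 1\{n\ge M/2\}\tau_\ell$. Round the shift toward zero and clip the rank to $\{0,\dots,n+1\}$.

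The second method carries a budget $W$ from cell to cell. It adds conservative estimates of what it has saved and risks them at later dates.

**Algorithm 2. The budgeted quantile.** Start from $W=\epsilon/\sqrt M$ and let $k_0=\log^*(\sqrt M/\epsilon)$.

1. In each of the first $k_0$ cells, run Algorithm 1 at slack $W\sqrt M$, then set $W\gets c_2w(Y_M)/\log(e/W)$. If $W\sqrt M<\epsilon_{\min}$, run the restart instead and keep $W$.
2. In each later cell, set $p=\min\{1,\delta W\}$ and $z=z_0\max\{1,\delta W\}^{1/2}$. With probability $1-p$ run the restart. With probability $p$ run the *trusting rule*, which uses the anchor whenever $|N_n-n\theta|\le z\sigma\sqrt M$ and the restart's threshold otherwise.
3. After each later cell, take two disjoint blocks of $\lfloor M/2\rfloor$ of its scores. For each block compute $\sqrt M(\hat u-\theta)/\sigma$, where $\hat u$ is its share of scores at or below the anchor. Clip the two values to $[-z,z]$ and call them $Y'$ and $Y''$. Set $W\gets W+p\xi$, where $\xi=\sigma/2-C_4Y'Y''$.

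## 3 The cost of a false alarm

Intuitively, shrinking after $n$ scores helps when the anchor's coverage is within about $n^{-1/2}$ of nominal and hurts when it is somewhat farther. A law that is hurt at one count was helped at earlier counts. If the strength falls as $1/\log n$, those earlier gains pay for the later losses, and only the losses of the first forecasts remain unpaid.

**Proposition 1 (Total gap of the shrunk quantile).** *Fix an anchor $q$ and a continuous law $F$ for the cell, and let $x=\sqrt M(F(q)-\theta)/\sigma$. The total gap of Algorithm 1 over the cell is at most*
$$R_M+\epsilon-c_1\sqrt M\left(\frac{w(x)}{\lambda}+\frac{\mathbf 1\{|x|\le c_1\lambda^{-1/3}\}}{\lambda^{2/3}}\right).\tag{1}$$

The last term comes from $\tau_\ell$, which concentrates part of the gain on anchors that are almost exact. The next theorem shows that its exponent is the best possible.

**Theorem 1 (The saving at one announced date).**

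*(i) Every method with slack $\epsilon$ has $S\le CR_M\lambda^{-2/3}$, for every $F_0$ and every $T\le\infty$.*

*(ii) If $T\ge CM\lambda^{2/3}$, one method with slack $\epsilon$ has $S\ge cR_M\lambda^{-2/3}$ for every $F_0$.*

A constant slack and a slack of $M^{0.49}$ therefore buy savings of the same order. For uniform $F_0$, the proof of (i) uses only laws with densities in $[1/2,3/2]$, so it applies within Li's class.

Intuitively, concentrating the gain uses it up, so a method can afford to do it only when it knows that the cell is about to end.

**Proposition 2 (The saving when the end is not announced).** *Fix $\epsilon$ and let $T=\infty$. Consider methods that do not depend on $M$ and satisfy $L_1\le R_M+\epsilon$ for every $M$ and all laws. Write $S(M)$ for the saving. One such method has $S(M)\ge cR_M/\log M$ for all large $M$, and every such method has $\liminf_M S(M)\log M/R_M\le C$.*

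Intuitively, the saving in one cell is slack for the next. Measured in units of $\sqrt M$, a slack $W$ becomes a power of $1/\log(1/W)$ after one cell. It takes $\log^*(1/W)$ such steps to reach a constant, after which the method can afford to trust the anchor.

**Theorem 2 (The cost of a calendar of false alarms).** *Let $k_0=\log^*(\sqrt M/\epsilon)$.*

*(i) For every method with slack $\epsilon$, every $F_0$, every $T\le\infty$ and every $K$,*
$$L_K^0\ge(\min\{K,k_0\}-C)\,R_M.$$

*(ii) For $T\ge M$, Algorithm 2 has slack $\epsilon$, and for every $F_0$ and every $K$,*
$$L_K^0\le(k_0+C)\,R_M+C\sum_{k=1}^K\frac{M}{\sqrt{T+(k-1)M}}.\tag{2}$$

When $T=\infty$ the sum vanishes, and the least attainable total is $(\min\{K,k_0\}+O(1))R_M$. For finite $T$ the sum has the order of the total gap of the quantile that never restarts. With $T=M$, for example, the method pays for $O(\sqrt K+\log^*M)$ restarts in place of $K$.

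Intuitively, any constant slack is enough, and the split conformal rank supplies one by rounding in the wrong direction at a single count.

**Corollary 1 (The split conformal restart is inadmissible).** *Let $\alpha=0.1$, $j_n=\lceil(n+1)\theta\rceil$ and $T\ge M$. There is a method with $L_K\le KR_M$ for every $K$ and all laws that satisfies (2) with $\log^*M$ in place of $k_0$. Every method with $L_K\le KR_M$ for every $K$ and all laws has $L_K^0\ge(\min\{K,\log^*M\}-C)R_M$.*

## 4 Related work

**Conformal methods after a break.** The setting and the reliability gap are those of Li (2026), and calibration within a known partition goes back to Vovk et al. (2003). Our total gap is the training-conditional regret of Liang et al. (2026a), who attain its minimax order up to logarithms for unknown change points. Weighted conformal prediction reuses old scores at a cost that depends on the drift (Barber et al., 2023). Gui et al. (2026) and Liang et al. (2026b) determine the tradeoff between reliability and long-run miss rates, the subject of Li's closing question. These results do not compare a method with the restart to within an additive constant.

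**Doing well at a point.** Hodges and Lehmann (1952) proposed using earlier experience subject to a bound on the worst risk. Bickel (1983), Brown and Low (1996) and Armstrong et al. (2025) study this tradeoff for a single estimate, and their problem is the closest to ours. Takada (1992) improves a sequential estimate of a normal mean at the origin, with the loss taken at a stopping time. We sum the loss over every sample size, which lets the gain at one size pay for the loss at another. The form of $\psi$ follows Stein (1956). Our lower bound follows the Bayes risk method of Blyth (1951), with a logarithmic prior of the kind used for admissibility in two dimensions (Brown, 1971).

**Learning without losing to a baseline.** Even-Dar et al. (2008) and Sani et al. (2014) keep constant regret to one expert while competing with others. Conservative bandits spend accumulated gains on exploration (Wu et al., 2016), and we borrow the budget from that work. Here the losses are unobserved and total only $O(\sqrt M)$ per cell, the size of the usual regret term. To our knowledge the rates $(\log M)^{-2/3}$ and $\log^*M$ are new for this problem.

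## 5 Limitations and broader impacts

We assume independent scores and cells of equal length. The constants are not optimized and we ran no experiments, so we claim no practical gain on cells as short as Li's. Once a real break has come, we prove only that Algorithm 2 keeps its slack.

**Broader impacts.** Slack bounds a sum of expected gaps. It does not preserve the one-sided marginal coverage of split conformal prediction. The trusting rule can undercover badly in the first forecasts after a large break, so a user who depends on one of those forecasts should restart.

## 6 Conclusion

The restart's worst case can be kept while almost all of its cost on a long calendar of false alarms is removed. The part that cannot be removed is $\log^*M+O(1)$ restarts, and the first cell can save a share of order $(\log M)^{-2/3}$. Whether these rates persist under mixing is open.

## A Full proofs

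Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. Within a cell we index gaps by the number $n$ of completed scores.

For a fixed anchor and law, put $\mu=(F(q)-\theta)/\sigma$ and $x_n=\sqrt n\,\mu=\mathbb EY_n$. By Hoeffding's inequality each moment of $Y_n-x_n$ is bounded uniformly in $n$ and $\mu$. Since $1+|x|\le(1+|y|)(1+|y-x|)$, for each $s>0$,
$$\mathbb E(1+|Y_n|)^{-s}\le C_s(1+|x_n|)^{-s}.\tag{3}$$
The same holds with $x_n+Z$ in place of $Y_n$. For an anchor built from $N$ scores of law $F_0$, the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb P(|F_0(q)-\theta|>t)\le Ce^{-cNt^2}.\tag{4}$$

### A.1 The gap of a shifted rank

Write $D_h(x)=\mathbb E|Z-h(x+Z)|-\mathbb E|Z|$.

**Lemma 1.** *Let $h$ be 1-Lipschitz with $|h(y)|\le(1+|y|)^{-3}$. Let $J$ be the rank $j_n+\sigma\sqrt n\,h(Y_n)$, rounded and clipped as in Algorithm 1, and let $\Delta_n$ be its gap. For every $n\ge1$, anchor and law,*
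$$\Big|\Delta_n-r_n-\frac{\sigma}{\sqrt n}D_h(x_n)\Big|\le\frac{Cn^{-3/5}}{1+|x_n|},\qquad \Big|r_n-\sigma\sqrt{\frac{2}{\pi n}}\Big|\le Cn^{-3/4}\log(n+1).$$

*Proof.* Applying $F$ to the scores gives independent uniforms, and $\Delta_n=\mathbb E|U_{(J)}-\theta|$. We bound $E_n=\sqrt n(\Delta_n-r_n)/\sigma-D_h(x_n)$ in two ways.

**A bound for distant anchors.** The distance $|U_{(J)}-U_{(j_n)}|$ is at most $\sigma\sqrt n|h(Y_n)|$ times the largest uniform spacing, whose $L^2$ norm is at most $C\log(n+1)/n$. Also $|D_h(x)|\le\mathbb E|h(x+Z)|$. The Cauchy–Schwarz inequality and (3) give
$$|E_n|\le C\log(n+1)(1+|x_n|)^{-3}.$$

**A bound for near anchors.** We use Bahadur's (1966) argument. Constants absorb small $n$, so we may assume that the clipping is inactive. By Bernstein's inequality and a union bound over a grid of mesh $1/n$, with probability at least $1-1/n$ every interval $A\subseteq[0,1]$ contains $n|A|+O(\sqrt{n|A|\log n}+\log n)$ of the uniforms.

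Work on that event, and take a rank $i$ with $|i-n\theta|\le\sqrt n+2$. The interval $[0,U_{(i)}]$ shows that $|U_{(i)}-\theta|\le C\sqrt{\log n/n}$. The interval between $\theta$ and $U_{(i)}$ then gives
$$\frac{\sqrt n}{\sigma}(U_{(i)}-\theta)=\frac{i-n\theta}{\sigma\sqrt n}-Z_n+O(n^{-1/4}\log n),$$
where $Z_n$ is the standardized number of uniforms at or below $\theta$. Up to the remainder, the right side is $h(Y_n)-Z_n$ at $i=J$ and $-Z_n$ at $i=j_n$. The complementary event contributes $O(n^{-1/2})$ to expectations.

The variable $Y_n-x_n-Z_n$ is centred, with variance at most $|x_n|/(\sigma\sqrt n)$. The Wasserstein distance between $Z_n$ and $Z$ is at most $Cn^{-1/2}$ (Esseen, 1958). We replace $Y_n$ by $x_n+Z_n$ and then $Z_n$ by $Z$. This proves the claim about $r_n$ and gives
$$|E_n|\le Cn^{-1/4}\log(n+1)(1+|x_n|)^{1/2}.$$
The geometric mean of the two bounds on $|E_n|$ is at most $Cn^{-1/10}/(1+|x_n|)$. ∎

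### A.2 Proofs of Proposition 1 and Theorem 1(ii)

**Two auxiliary functions.** Let $H(x)=\int\psi(x+t)\bar\Phi(|t|)\,dt$. This function is smooth and odd, and integration by parts gives $H'(x)=\mathbb E[\mathrm{sgn}(Z)\psi(x+Z)]$. For $x>0$,
$$H(x)=\int_0^\infty\psi(y)\big[\bar\Phi(|y-x|)-\bar\Phi(y+x)\big]dy>0.$$
Moreover $H'(0)>0$, and $H(x)/\psi(x)\to\sqrt{2/\pi}$ as $x\to\infty$ by dominated convergence. So $B(x)=H(x)/x$ lies between two positive multiples of $w(x)$. We fix $\kappa\in(0,1/100]$ with $B\ge\kappa w$. Every $h_n$ in Algorithm 1 then meets the conditions of Lemma 1, provided $c_0\le1/2$.

**Lemma 2.** *For $0\le a\le\kappa$, $0\le\ell\le1/2$ and $h=a\psi+\tau_\ell$,*
$$D_h(x)\le-aH'(x)+a^2w(x)+C\ell^3w(x)-c\ell^2\mathbf 1\{|x|\le\ell\}.$$

*Proof.* Both sides are even, so take $x\ge0$. For real $v$ and $t\ne0$ we have $|t-v|-|t|\le-v\,\mathrm{sgn}(t)+2(|v|-|t|)_+$. As $h$ is $\tfrac12$-Lipschitz,
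$$2\,\mathbb E(|h(x+Z)|-|Z|)_+\le2\,\mathbb E(|h(x)|-|Z|/2)_+\le4\varphi(0)h(x)^2\le2h(x)^2.$$
Since $4\psi^2\le w$, it follows that
$$D_h(x)\le-aH'(x)+a^2w(x)+4\tau_\ell(x)^2-\mathbb E[\mathrm{sgn}(Z)\tau_\ell(x+Z)].$$
Because $\tau_\ell$ is odd, the last expectation is at least
$$\int_x^\infty\tau_\ell(y)\varphi(y-x)\,dy-\int_0^x\tau_\ell(y)\big[\varphi(x-y)-\varphi(x+y)\big]dy.$$
On the support of $\tau_\ell$ we have $y\le2\ell\le1$, so the bracket is at most $Cy\,w(x)$. The second integral is therefore at most $C\ell^3w(x)$.

The first integral is at least $\varphi(1)A$, where $A=\int_x^\infty\tau_\ell$. The function $\tau_\ell$ is $\kappa$-Lipschitz, so $A\ge\tau_\ell(x)^2/(2\kappa)$ and hence $4\tau_\ell(x)^2\le\varphi(1)A/2$. Finally, $A\ge\kappa\ell^2/2$ when $x\le\ell$. ∎

**The telescoping sum.** Suppose step 3 of Algorithm 1 is run. By Lemmas 1 and 2, its total gap less $R_M$ is at most the terms involving $\ell$ plus
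$$\Sigma=\sum_{n=n_0}^{M-1}\left[\frac{\sigma}{\sqrt n}\big(-a(n)H'(x_n)+a(n)^2w(x_n)\big)+\frac{Cn^{-3/5}}{1+|x_n|}\right].$$
Put $x_t=\mu\sqrt t$ and $V(t)=2\sqrt t\,a(t)B(x_t)$ for real $t\ge n_0$. Since $a'=-a^2/(\kappa t)$ and $B\ge\kappa w$,
$$V'(t)=t^{-1/2}\Big(aH'(x_t)-\frac{2a^2}{\kappa}B(x_t)\Big)\le t^{-1/2}\big(aH'(x_t)-2a^2w(x_t)\big).$$
The functions $H'$, $xH''$, $B$ and $xB'$ are bounded, so $|V''(t)|\le Ct^{-3/2}$ uniformly in $\mu$. Thus $\sum_nV'(n)=V(M)-V(n_0)+O(1)$, and
$$\Sigma\le\sigma V(n_0)-\sigma V(M)+C+\sum_{n=n_0}^{M-1}\left[\frac{Cn^{-3/5}}{1+|x_n|}-\frac{\sigma a(n)^2w(x_n)}{\sqrt n}\right].$$

**The approximation error.** Let $\nu=\min\{M,\mu^{-2}\}$. Splitting at $n=\nu$ shows that the positive terms in the last sum total at most $C(1+\nu)^{2/5}$. If $\nu<4n_0$, this is at most $C\sqrt{n_0}$. Otherwise the counts in $[\nu/2,\nu)$ have $|x_n|\le1$, and their negative terms total at least $c\sqrt\nu/\log^2(e\nu)$ in size. The whole sum is then at most $C$.

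As $V(n_0)\le C\sqrt{n_0}$, there is a constant $C_1\ge2$ such that, for every $M\ge n_0$,
$$\Sigma\le C_1\sqrt{n_0}-2\sigma\kappa^2\sqrt M\,w(x_M)/\lambda_0.\tag{5}$$

**The second half of the cell.** We have $n_0\le M/2$, and $x_M^2/2\le x_n^2\le x_M^2$ for $M/2\le n<M$. The terms involving $\ell$ therefore total at most
$$C\ell^3\sqrt M\,w(x_M)-c\ell^2\sqrt M\,\mathbf 1\{|x_M|\le\ell\}.$$
Choose $c_0\le1/2$ so small that the positive term is at most half the size of the negative term in (5).

Step 3 is run with probability $\epsilon/(C_1\sqrt{n_0})$, which lies in $[c,1]$. Multiplying by this probability and using $\lambda_0\le3\lambda$ proves (1). ∎

**Theorem 1(ii).** Run Algorithm 1 in the first cell and the restart afterwards. By (1) this method has slack $\epsilon$. When no break comes and $T\ge CM\lambda^{2/3}$, inequality (4) shows that the indicator in (1) has mean at least $1/2$. Hence
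$$S\ge\sqrt M\,\big(c_1\lambda^{-2/3}/2-e^{1-\lambda}\big).$$
This proves the claim when $\lambda$ is at least a constant $\lambda_*$. For smaller $\lambda$, run the algorithm at the smaller slack $\sqrt Me^{1-\lambda_*}$. ∎

### A.3 A bound on the average saving

Fix $F_0$ and a point $q$ with $F_0(q)=\theta$. Let $F_\mu$ have density $1+\sigma\mu/\theta$ with respect to $F_0$ at or below $q$, and $1-\sigma\mu/\alpha$ above it. Let $\Delta_n(\mu)$ be a method's gap when the cell has law $F_\mu$. The method may know $F_0$, so its history is part of its own randomness.

Take $eM^{-1/2}\le\rho\le M^{-1/3}$. The prior density is $g(\mu)=\log_+^2(\rho/|\mu|)$, which has integral $4\rho$.

**Lemma 3.** *For each $n<M$, let $Q_n$ be a measure on $[-\rho,\rho]$ with mass at most $5\rho$ and with density $g$ on $|\mu|>M^{-1/2}$. Put*
$$I_n(b)=\sqrt n\int\mathrm{sgn}(b-\sqrt n\mu)\,\varphi(b-\sqrt n\mu)\,\big(Q_n(d\mu)-g(\mu)\,d\mu\big),$$
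$$f_n(b)=\log_+\frac{\rho\sqrt n}{|b|+4},\qquad \Gamma_n=\int\min\Big\{|I_n(b)|,\frac{I_n(b)^2}{f_n(b)^2}\Big\}\,db,$$
*where the minimum is $|I_n(b)|$ if $f_n(b)=0$. Every method satisfies*
$$\sum_{n<M}\int(r_n-\Delta_n(\mu))\,Q_n(d\mu)\le C\log(\rho\sqrt M)+C\sum_{1\le n<M}\frac{\Gamma_n}{n}.\tag{6}$$

*Proof.* The counts $n\le\rho^{-2}$ contribute at most $5\rho\sum_{n\le\rho^{-2}}r_n\le C$. Fix a larger count.

**Reduction to estimation.** For a threshold $\hat q$, let $v=F_0(\hat q)$ and $d=(\theta-v)/\sigma$. Then $(F_\mu(\hat q)-\theta)/\sigma=\beta\mu-d$, where $\beta=\min\{v/\theta,(1-v)/\alpha\}$ satisfies $|1-\beta|\le C|d|$. Let $\bar d$ be $d$ clipped to $[-\rho,\rho]$. For $|\mu|\le\rho$,
$$|F_\mu(\hat q)-\theta|/\sigma\ge(1-C\rho)|\mu-d|-C\rho^2\ge|\mu-\bar d|-C'\rho^2.$$

**Reduction to tests.** The distance $\sqrt n|\mu-\bar d|$ is the length of the set of points $b$ that separate $\sqrt n\mu$ from $\sqrt n\bar d$. For each $b$, that event is an error of a test of $\sqrt n\mu<b$ against $\sqrt n\mu>b$. The family has monotone likelihood ratio in $Y_n$, so a Bayes test compares $Y_n$ with a critical value $t$.

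The variance of $Y_n$ is $1+O(\rho)$, so the Berry–Esseen theorem gives
$$\sup_t|\mathbb P_\mu(Y_n\le t)-\Phi(t-\sqrt n\mu)|\le C(n^{-1/2}+\rho).$$
Let $\tilde Q(A)=\sqrt n\,Q_n(A/\sqrt n)$, and define
$$\mathcal E(b,t)=\int_{y<b}\bar\Phi(t-y)\,\tilde Q(dy)+\int_{y>b}\Phi(t-y)\,\tilde Q(dy).$$
We have $\inf_t\mathcal E(b,t)=0$ for $|b|>\rho\sqrt n$. Integrating the Bayes errors over the remaining $b$ gives
$$\int\Delta_n\,dQ_n\ge\frac\sigma n\int\inf_t\mathcal E(b,t)\,db-C\rho^2(n^{-1/2}+\rho).$$
Let $G(b)=\mathcal E(b,b)-\inf_t\mathcal E(b,t)$. The quantity $n^{-1}\int\mathcal E(b,b)\,db$ is $\sqrt{2/(\pi n)}$ times the mass of $Q_n$. Lemma 1 therefore yields
$$\int(r_n-\Delta_n)\,dQ_n\le\frac\sigma n\int G(b)\,db+C\rho\big(n^{-3/4}\log(n+1)+\rho n^{-1/2}+\rho^2\big).$$
The last term sums to at most $C$ over $n<M$, because $\rho\le M^{-1/3}$. Since $\sum_{\rho^{-2}<n<M}1/n\le C\log(\rho\sqrt M)$, it remains to show that $\int G\le C+C\Gamma_n$.

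**The gain of one test.** Define
$$I(b)=\int\mathrm{sgn}(b-y)\varphi(y-b)\,\tilde Q(dy),\qquad m(b)=\min_\pm\int_{\pm(y-b)>0}|y-b|\varphi(y-b)\,\tilde Q(dy).$$
For $s\ge0$ we have $\varphi(b+s-y)=e^{-s^2/2}\varphi(y-b)e^{s(y-b)}$. The last factor is at most $1$ for $y<b$ and at least $1+s(y-b)$ for $y>b$. So the rate at which $\mathcal E(b,b+s)$ decreases in $s$ is at most $e^{-s^2/2}(|I(b)|-sm(b))$. The same holds for $\mathcal E(b,b-s)$.

Whenever $|I(b)|\le A_1+A_2$ with $A_1,A_2\ge0$, it follows that
$$G(b)\le\int_0^\infty e^{-s^2/2}\big(|I(b)|-sm(b)\big)_+ds\le\frac{A_1^2}{2m(b)}+2A_2,\tag{7}$$
where the fraction is read as zero if $A_1=0$.

**The logarithmic prior.** Outside $[-1,1]$ the measure $\tilde Q$ has density $f(y)^2$, where $f(y)=\log_+(\rho\sqrt n/|y|)$. Each of $[b-4,b]$ and $[b,b+4]$ has length at least two outside $[-1,1]$. Hence $m(b)\ge cf_n(b)^2$. Also
$$I(b)-I_n(b)=-\mathbb E\big[\mathrm{sgn}(Z)\big(f(b+Z)^2-f_n(b)^2\big)\big].$$
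Let $X=\big|\log(|b+Z|/(|b|+4))\big|$ and $\zeta=(1+|b|)^{-1}$, so that $|f(b+Z)-f_n(b)|\le X$.

We have $\mathbb EX^2\le C\zeta^2$. Indeed, $\mathbb EX^4\le C\log^4(|b|+4)$, which handles both $|b|\le1$ and the event $|Z|>|b|/2$. In the remaining case $X\le C(|Z|+4)/|b|$. Consequently
$$|I(b)|\le Cf_n(b)\zeta+C\zeta^2+|I_n(b)|.$$
Apply (7) with the first term in $A_1$, the second in $A_2$ and the third in whichever gives the smaller bound. This bounds $G(b)$ by $C\zeta^2$ plus $C$ times the integrand of $\Gamma_n$. ∎

Taking $Q_n=g\,d\mu$ and $\rho=M^{-1/3}$ shows that every method has total gap at least $R_M-CM^{1/3}\log M$ under some law. This is the first-order optimality of the restart stated in Section 2.

### A.4 Proof of Theorem 1(i)

We use only that the total gap is at most $R_M+\epsilon$ under each $F_\mu$. Since $S\le R_M$, we may assume that $\lambda$ exceeds a large constant.

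**The prior.** Let $\rho=\min\{M^{-1/3},1/\epsilon\}$, so that $c\lambda\le\log(\rho\sqrt M)\le\lambda$. Let $\ell=\lambda^{-1/3}$. Form $Q$ from $g\,d\mu$ by moving all mass in $|\mu|\le\ell/\sqrt M$ to zero. By integration, the atom's mass $\omega$ satisfies
$$c\,\ell\lambda^2\le\sqrt M\,\omega\le C\ell\lambda^2.$$
Take $Q_n=Q$ for every $n$, and put $\ell_n=\ell\sqrt{n/M}$. We claim that $\Gamma_n\le C\sqrt n\,\omega\ell^2$.

**Points outside the emptied interval.** For $|b|>\ell_n$, the kernel $\mathrm{sgn}(b-y)\varphi(b-y)$ is smooth on $|y|\le\ell_n$. The move preserves mass and is symmetric, so the constant and linear Taylor terms cancel. Hence $|I_n(b)|\le C\sqrt n\,\omega\ell^2(1+|b|)^{-2}$, which integrates to the claimed order.

**Points inside it.** For $|b|\le\ell_n$ we have $|I_n(b)|\le\sqrt n\,\omega$. If $n\le\ell^2M$, then $\ell_n\le\ell^2$ and these points contribute at most $2\sqrt n\,\omega\ell^2$. Otherwise $f_n(b)\ge\log(\rho\ell\sqrt M/5)\ge c\lambda$, and they contribute at most $C\ell n\omega^2/\lambda^2\le C\sqrt n\,\omega\ell^2$.

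**The bound.** The left side of (6) is at least $\omega S-4\rho\epsilon\ge\omega S-4$. The right side is at most $C\lambda+C\omega\ell^2\sqrt M$. So
$$S\le C\sqrt M\Big(\frac1{\ell\lambda}+\ell^2\Big)\le CR_M\lambda^{-2/3}.\qquad∎$$

### A.5 Proof of Proposition 2

**The method.** With probability $\min\{1,\epsilon/C_1\}$, run step 3 of Algorithm 1 with $n_0=1$ and $\ell=0$. Otherwise run the restart. This method does not depend on $M$, and (5) gives both its slack and its saving.

**The bound.** Fix a large $M$ and let $\rho=M^{-1/3}$. Let $Q_n$ be $g\,d\mu$ plus an atom at zero of mass $\omega_n=\max\{n,M^{5/6}\}^{-1/2}\log M$. Then $|I_n(b)|\le\sqrt n\,\omega_n\varphi(b)$.

For $n\le M^{3/4}$ we have $\sqrt n\,\omega_n\le C$. For larger $n$ we have $\sqrt n\,\omega_n\le\log M$, and $f_n(b)\ge c\log M$ on $|b|\le\log M$. In both cases $\Gamma_n\le C$. With $\omega_M=0$, inequality (6), the slack and summation by parts give
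$$\sum_{m=1}^M(\omega_{m-1}-\omega_m)S(m)=\sum_{n<M}\omega_n(r_n-\Delta_n(0))\le C\log M.$$
The weights on the left are nonnegative, vanish for $m\le M^{5/6}$ and satisfy $\sum_m(\omega_{m-1}-\omega_m)\sqrt m\ge c\log^2M$. So some $m\in(M^{5/6},M]$ has $S(m)\le C\sqrt m/\log M$. Let $M\to\infty$. ∎

### A.6 Proof of Theorem 2(i)

Let $S_k=kR_M-L_k^0$, with $S_0=0$, and let $\epsilon_k=\epsilon+\max_{i\le k}S_i$. Suppose the first $k$ cells have law $F_0$. The slack condition at $K=k+1$ bounds the total gap in cell $k+1$ by $R_M+\epsilon_k$, whatever that cell's law.

A method that knows $F_0$ can simulate the first $k$ cells, so the bound of Appendix A.4 applies to cell $k+1$. Write $v_k=\sqrt M/\epsilon_k$. Whenever $v_k\ge1$, it gives $S_{k+1}-S_k\le C\sqrt M\log^{-2/3}(ev_k)$, and hence
$$v_{k+1}\ge c\log^{2/3}(ev_k).$$
Let $t_0=v_0$ and $t_{k+1}=\log t_k$. There is a constant $t_*\ge e$ such that $t_k\ge t_*$ and $v_k\ge\sqrt{t_k}$ imply $v_{k+1}\ge\sqrt{t_{k+1}}$. By induction $v_k\ge1$ for all $k\le k_0-C$.

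For these $k$ we have $S_k\le\sqrt M\le CR_M$, so $L_k^0\ge(k-C)R_M$. The claim follows because $L_K^0$ is nondecreasing in $K$. ∎

### A.7 Proof of Theorem 2(ii)

Let $W_k>0$ be the budget at the start of cell $k$, and let $\mathbb E_k$ condition on everything before that cell. Let $\mathcal L_k$ be the cell's conditional total gap, and let $x^{(k)}=\sqrt M(F_k(q)-\theta)/\sigma$ for its anchor $q$. We first prove that, under all laws,
$$\mathcal L_k+\sqrt M\,\mathbb E_kW_{k+1}\le R_M+\sqrt M\,W_k.\tag{8}$$
Summing (8) shows that the method has slack $\epsilon$. Within one cell we write $x$ for $x^{(k)}$.

**The first cells.** By (3) we can fix $c_2\le1$ with $c_2\mathbb E_kw(Y_M)\le c_1w(x)$. The budget then stays at most one during step 1, and (8) follows from (1). In a cell where step 1 falls back on the restart, (8) is an equality.

**The trusting rule.** For $z\ge1$, its total gap $\mathcal T$ satisfies
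$$\mathcal T\le C_3\sqrt M\big(\min\{|x|,z\}+z^{-4}\big).\tag{9}$$
Each use of the anchor costs $\sigma|x|/\sqrt M\le1$, and there are at most $M$ uses. If $|x|>z$, put $n_1=2zM/|x|$. For $n\ge n_1$, a use requires $N_n$ to deviate from its mean by at least $n\sigma|x|/(2\sqrt M)$. By Chebyshev's inequality this has probability at most $Cn_1^2/n^2$. The expected number of uses is then at most $Cn_1+1$, and they cost at most $Cz\sqrt M$.

The other forecasts cost at most $R_M$, which suffices if $|x|>1$. If $|x|\le1$, then $\mathbb E(N_n-n\theta)^8\le CM^4$, so each forecast leaves the anchor with probability at most $Cz^{-8}$. Since $\|U_{(j_n)}-\theta\|_2\le C(n+1)^{-1/2}$, the Cauchy–Schwarz inequality bounds their cost by $C\sqrt Mz^{-4}$. This proves (9).

**The estimate of the saving.** Before clipping, the two block statistics are independent, with mean $x$ and variance at most $C$. Let $\bar x=\mathbb E_kY'$. If $|x|\le z/2$, then $|\bar x-x|\le C/z$. Otherwise $|\bar x|\ge z/2-C\ge z/4$, once $z_0$ is large. In both cases $\min\{|x|,z\}\le4|\bar x|+C/z$.

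Set $C_4=16C_3^2/\sigma$, so that $4C_3|\bar x|\le\sigma/4+C_4\bar x^2$. Using $R_M\ge\sigma\sqrt M$ and (9), for large $z_0$ we obtain
$$(R_M-\mathcal T)/\sqrt M\ge\sigma/2-C_4\bar x^2=\mathbb E_k\xi.$$
As $\mathcal L_k=(1-p)R_M+p\mathcal T$, this proves (8) in the later cells.

Enlarge $z_0$ and fix $x_*\in(0,1]$ so that $|x|\le x_*$ implies $\mathbb E_k\xi\ge\sigma/4$ and $\mathbb E_k\xi^2\le C$. We always have $|\xi|\le Cz^2$ and $pz^2=z_0^2\delta W_k$, so
$$|W_{k+1}/W_k-1|\le C\delta.\tag{10}$$
None of the constants so far depends on $\delta$. We take $C\delta\le1/2$, which keeps the budget positive.

**The budget after the first cells.** From here on no break comes. The anchor of cell $k$ uses at least $kM$ scores. By (4), each moment of $x^{(k)}$ is bounded, and $\mathbb P(|x^{(k)}|>x_*)\le Ce^{-ck}$.

Define $\Lambda_1=1/W_1$ and $\Lambda_{k+1}=A_k\log(e\Lambda_k)$, where $A_k=1/(c_2w(Y_M))$ is computed in cell $k$. Then $A_k\ge1$ and $\|A_k\|_8\le C$. Hölder's inequality and $\log_+t\le\sqrt t$ give
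$$\|\Lambda_{k+1}\|_4\le C\|\log(e\Lambda_k)\|_8\le C'\log(e\|\Lambda_k\|_4).$$
With $t_k$ as in Appendix A.6, induction gives $\|\Lambda_{k+1}\|_4\le C\max\{1,t_k\}$ for $k\le k_0$. So $\|\Lambda_{k_0+1}\|_4\le C$, and $\|\Lambda_k\|_4\le C\log M$ for $2\le k\le k_0$.

The value $1/W_{k_0+1}$ is the first $\Lambda_k$ with $2\le k\le k_0$ that exceeds $\sqrt M/\epsilon_{\min}$, if there is one, and $\Lambda_{k_0+1}$ otherwise. Therefore
$$\mathbb EW_{k_0+1}^{-2}\le C+Ck_0\log^4M/M\le C.\tag{11}$$

**The cost of the later cells.** Let $k>k_0$, and let $p_k$ be the value of $p$ in cell $k$. We have $1/(1+t)\le1-t+2t^2$ for $t\ge-1/2$, and $p_k/W_k\le\delta$. On $|x^{(k)}|\le x_*$ and for small $\delta$, this gives
$$\mathbb E_k\frac1{W_{k+1}}\le\frac1{W_k}-\frac{p_k}{W_k^2}\big(\mathbb E_k\xi-2\delta\,\mathbb E_k\xi^2\big)\le\frac1{W_k}-\frac\sigma8\,\frac{p_k}{W_k^2}.$$
By (10), $1/W_{k+1}\le2/W_k$ in every case. Hence
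$$\frac\sigma8\,\frac{p_k}{W_k^2}\le\frac1{W_k}-\mathbb E_k\frac1{W_{k+1}}+\frac2{W_k}\mathbf 1\{|x^{(k)}|>x_*\}.$$
By (10), (11) and the Cauchy–Schwarz inequality, the last term has mean at most $C(1+C\delta)^ke^{-ck/2}$. We fix $\delta$ small enough to make this summable. Telescoping then gives $\sum_{k>k_0}\mathbb E[p_k/W_k^2]\le C$.

If $\delta W_k<1$, then $p_k/W_k^2>\delta^2$. Otherwise $p_k=1$ and $z^{-4}\le(\delta W_k)^{-2}$. In both cases (9) gives
$$\mathcal L_k\le C\sqrt M\big(|x^{(k)}|+p_k/W_k^2\big).$$
By (4), $\sqrt M\,\mathbb E|x^{(k)}|\le CM/\sqrt{T+(k-1)M}$. The first $k_0$ cells cost at most $k_0R_M+\epsilon$ by (8). Adding these bounds proves (2). ∎

### A.8 Proof of Corollary 1

For $n$ uniforms,
$$\mathbb E|U_{(j+1)}-\theta|-\mathbb E|U_{(j)}-\theta|=\int_0^1\mathrm{sgn}(v-\theta)\,\mathbb P(\mathrm{Bin}(n,v)=j)\,dv=\frac{1-2\,\mathbb P(\mathrm{Bin}(n+1,\theta)>j)}{n+1}.$$
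At $\theta=0.9$ and $n=18$ the split conformal rank is $18$. Replacing it by $17$ lowers the gap by $(1-5.6\cdot0.9^{18})/19>0.008$.

Run Algorithm 2 with these modified ranks and $\epsilon=\epsilon_{\min}=0.008$. Its total gap is at most $K(R_M-0.008)+0.008\le KR_M$ under all laws. It satisfies (2), and $k_0=\log^*M+O(1)$. Conversely, a method with $L_K\le KR_M$ has slack one, so Theorem 2(i) applies. ∎
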